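# Long-term Performance from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitating the best trajectories found so far is a common way to reuse experience in reinforcement learning (RL). The Long-term Performance Theorem of Lin and Zhou justifies it: maximizing the likelihood of near-optimal state-action pairs maximizes a lower bound on performance, and the maximizer is (near-)optimal. Their proof uses Jensen's inequality, two auxiliary lemmas, and a separate Kullback–Leibler (KL) argument for optimality. We obtain the same bound, its maximizers, and their optimality from one application of the inequality of arithmetic and geometric means (AM–GM). Since AM–GM is a special case of the bound, this remaining ingredient is unavoidable. The proof allows zero action probabilities and unnormalized ranking policies, and it also controls approximate maximizers.

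## 1 Introduction

Policy gradient methods need many samples, partly because the distribution of their data changes with every update. Supervised learning has a fixed target, so reductions from RL to supervised learning are attractive. Lin and Zhou (2020) build their off-policy framework on such a reduction, the Long-term Performance Theorem. It makes two claims. First, a lower bound on the probability of a near-optimal episode is an increasing function of a log-likelihood. Second, a policy that maximizes the bound also maximizes that probability and has (near-)optimal return.

The original proof treats these as separate problems. It derives the bound on trajectories and rewrites it on state-action pairs. It then solves the resulting optimization problem state by state with a KL divergence.

In this note we show that the second problem needs no separate argument. Let $F$ be the probability of a near-optimal episode, $G$ the lower bound, and $\pi_*$ the policy being imitated. Without logarithms, $F$ and $G$ are the arithmetic and geometric means of the same list of numbers. At $\pi_*$ every number in the list is one. Hence

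$$G(\pi)\le F(\pi)\le 1=G(\pi_*).$$

The first inequality is the lower bound, and a maximizer of $G$ must turn the whole chain into equalities. The bound is Lin and Zhou's and the tools are classical. Our contribution is the shorter argument.

## 2 Related works

**RL as Supervised Learning.** Log-likelihood lower bounds on the return go back to expectation-maximization (EM) policy search (Dayan and Hinton, 1997; Kober and Peters, 2009; Le Roux, 2016). Qin and Springenberg (2025) apply them to fine-tuning on filtered data. Giving equal weight to all successful trajectories is known as iterative maximum likelihood (see Agarwal et al., 2019). Lochab et al. (2026) study the policy that is uniform over correct outputs.

**Optimality of Imitation.** Apart from Lin and Zhou (2020), the closest work is Ghosh et al. (2020). They prove a lower bound that is exact at a reference policy. They also deduce from a fixed-point property that fitting reweighted samples of an optimal policy recovers that policy. Our use of a bound that touches the objective is the standard minorize–maximize principle (Hunter and Lange, 2004). For a general reference policy, imitating successes gives improvement but need not give optimality (Russo, 2026). Appendix A compares the proofs.

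## 3 Notations and Problem Setting

We consider a Markov decision process with horizon $T$, finitely many states, finite action sets $\mathcal A_s$, and positive rewards. A trajectory $\tau=(s_1,a_1,\dots,s_T,a_T)$ has reward $r(\tau)=\sum_t r(s_t,a_t)$. Under a policy $\pi$ its probability is

$$p_\pi(\tau)=d(\tau)\prod_{t=1}^T\pi(a_t|s_t),\qquad d(\tau)=p(s_1)\prod_{t=1}^{T-1}p(s_{t+1}|s_t,a_t).\tag{1}$$

Only trajectories with $d(\tau)>0$ are considered. Recording a terminal state adds a factor to $d$ and changes nothing below.

We require only $\pi(a|s)\ge0$ and $\sum_a\pi(a|s)\le1$. Any missing mass aborts the episode with total reward zero, like the dummy action of Lin and Zhou. Thus $\sum_\tau p_\pi(\tau)\le1$. We use the conventions $0^0=1$, $0\log0=0$ and $e^{-\infty}=0$. Table 1 lists the remaining notation.

| Notation | Definition |
|---|---|
| $R_{\max}$ | The largest trajectory reward, $\max_\tau r(\tau)$ |
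| $J(\pi)$ | The return $\sum_\tau p_\pi(\tau)r(\tau)$, which is at most $R_{\max}$ |
| $c$ | The threshold $R_{\max}-\epsilon$, where $0\le\epsilon\le R_{\max}$ |
| $\mathcal T$ | The near-optimal trajectories, $\{\tau:r(\tau)\ge c\}$ |
| $N$ | The number of trajectories in $\mathcal T$ |

*Table 1: Notations.*

## 4 Reinforcement learning as likelihood maximization

In this section we recall the objective and the assumption of Lin and Zhou, and then state their theorem with the lower bound written out.

**Definition 1 (Long-term Performance and its Lower Bound).** For a policy $\pi$, let

$$F(\pi)=\sum_{\tau\in\mathcal T}p_\pi(\tau),\qquad G(\pi)=N\Big(\prod_{\tau\in\mathcal T}p_\pi(\tau)\Big)^{1/N}.$$

The long-term performance $F$ is the expectation of the shaped reward $w(\tau)=\mathbf 1\{\tau\in\mathcal T\}$. Lin and Zhou write their bound as $\log(F/N)\ge\frac1N\sum_{\tau\in\mathcal T}\log p_\pi(\tau)$, which is exactly $F\ge G$.

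**Definition 2 (Uniformly Near-Optimal Policy, UNOP).** A policy is a UNOP if it gives probability $1/N$ to each trajectory in $\mathcal T$.

**Assumption 1.** There is a UNOP $\pi_*$.

The state-action distribution of $\pi_*$ is $p_*(s,a)=\frac1T\sum_t\Pr_{\pi_*}(s_t=s,a_t=a)$. It equals $p_*(s)\pi_*(a|s)$, where $p_*(s)$ is its marginal. The supervised objective is

$$L(\pi)=\sum_{s,a}p_*(s,a)\log\pi(a|s).$$

**Theorem 1 (Long-term Performance Theorem; Lin and Zhou, 2020).** *Suppose Assumption 1 holds, and let $D=N\big(\prod_{\tau\in\mathcal T}d(\tau)\big)^{1/N}>0$.*

*(i) Every policy satisfies $F(\pi)\ge G(\pi)=De^{TL(\pi)}$. Hence the lower bound $G$ and the log-likelihood $L$ have the same maximizers in any class of policies.*

*(ii) In any class containing $\pi_*$, these maximizers are exactly the UNOPs of the class. Each has $F=1$ and $J\ge R_{\max}-\epsilon$. It therefore maximizes the long-term performance, and its return is within $\epsilon$ of the optimum. For $c=R_{\max}$ it maximizes the return.*

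The proof is given in Appendix B.

**Remark 1.** Both qualifications in (ii) are present in the original proof, which takes $\pi_*$ as the maximizer and concludes that $J\ge R_{\max}-\epsilon$. Neither can be omitted. Take one state, $T=1$, and three actions with rewards $1$, $1-\epsilon$ and $(1-\epsilon)/2$, where $0<\epsilon<1$. The unique maximizer of $G$ is $(\frac12,\frac12,0)$, whose return is $1-\epsilon/2<1$. In the class $\{(1,0,0),(\frac13,\frac13,\frac13)\}$, the bound prefers the second policy, although the first has larger $F$ and $J$.

**Remark 2.** Lin and Zhou also allow other positive weights $w(\tau)$ on $\mathcal T$, such as $w=r$. AM–GM then gives $\sum_{\tau\in\mathcal T}p_\pi(\tau)w(\tau)\ge\bar w\,G(\pi)$, where $\bar w$ is the geometric mean of the weights. This bound has the same maximizers as $G$, so (ii) describes them.

**Remark 3.** The theorem covers the pairwise ranking policy $\pi(a_i|s)=\prod_{j\ne i}p_{ij}$, where $p_{ij}=1/(1+e^{\lambda_j-\lambda_i})$, with no restriction on the scores $\lambda$. Indeed, let each pair of actions play an independent game that $i$ wins with probability $p_{ij}=1-p_{ji}$. At most one action wins all its games, so $\sum_i\pi(a_i|s)\le1$.

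A softmax class may approach $\pi_*$ without containing it. The following corollary, proved in Appendix C, covers this case.

**Corollary 1 (Approximate maximizers).** *Under Assumption 1, let $\Delta=L(\pi_*)-L(\pi)$. Then*

$$F(\pi)\ge e^{-T\Delta},\qquad J(\pi)\ge(R_{\max}-\epsilon)e^{-T\Delta}.$$

*If $\pi_*$ lies in the closure of a class, then $F\to1$ along every sequence in the class on which $L$ tends to its supremum.*

## 5 Learning from a non-uniform replay buffer

A replay buffer usually repeats some near-optimal trajectories and omits others. For unrestricted policies, optimality survives this, provided the buffer covers the relevant states. The argument adapts the observation that tabular behavior cloning follows the expert until it meets an unseen state (see Rajaraman et al., 2020). Theorem 1 does not depend on it.

**Proposition 1 (Optimality without uniformity).** *Let $F(\pi_0)=1$. Let $B$ be a finite list of trajectories, each having positive probability under $\pi_0$. Suppose that every state $\pi_0$ can visit occurs in $B$. Then every maximizer of $\prod_{\tau\in B}\prod_t\pi(a_t|s_t)$ over all policies has $F=1$.*

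The proof is given in Appendix D. Under Assumption 1 we may take $\pi_0=\pi_*$. Any list of near-optimal trajectories covering the states of $\mathcal T$ then qualifies.

## 6 Conclusions

The Long-term Performance Theorem follows from comparing the sum and the product of the probabilities of the near-optimal trajectories. The sum is the performance, and the product is the likelihood up to a constant. AM–GM gives the lower bound, and its equality case identifies the maximizers.

## Appendix A. Discussion of Existing Proofs

The only proof of Theorem 1 that we know is the original one (Lin and Zhou, 2020, Appendix D). Table 2 shows what becomes of each of its steps.

| Step | Lin and Zhou | This note |
|---|---|---|
| Taking logarithms | Positivity lemma for softmax and ranking policies | Not needed |
| Lower bound | Jensen's inequality | AM–GM, its multiplicative form |
| Passing to state-action pairs | A lemma for each trajectory, then an exchange of sums | One count over $\mathcal T$ |
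| Finding the maximizers | Conditioning on states, then nonnegativity of KL | Equality in the bound already proved |

*Table 2: The two proofs of Theorem 1.*

Dropping positivity also has a logical benefit. A strictly positive policy cannot be a UNOP unless every trajectory is near-optimal, so the positivity lemma generally excludes the maximizer. Our proof treats all policies at once.

The EM bounds offer a related route. Qin and Springenberg (2025, Section 3) change measure to a reference policy, under a support condition, and apply $x\ge1+\log x$. Ghosh et al. (2020, Section 3.4) state a counterpart with action values and discounted occupancies. Neither paper states Theorem 1. One can adapt the first argument by taking $\pi_*$ as the reference and discarding trajectories outside its support. This gives $F\ge1+\log G$, which also touches $F$ at $\pi_*$ but is weaker than $F\ge G$. Using Jensen's inequality after the change of measure recovers $F\ge G$. Our proof needs no change of measure or value function.

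Finally, every proof of (i) also proves AM–GM. Take one state, $T=1$, and $N$ actions of equal reward. For nonnegative $x_1,\dots,x_N$, not all zero, let $\pi(a_i)=x_i/\sum_jx_j$. Then $F\ge G$ reads $\sum_ix_i\ge N(\prod_ix_i)^{1/N}$.

## Appendix B. Proof of the Long-term Performance Theorem

AM–GM states that $N(\prod_ix_i)^{1/N}\le\sum_ix_i$ for $x_1,\dots,x_N\ge0$, with equality only when all $x_i$ are equal. For completeness we recall Pólya's argument (Steele, 2004, Chapter 2). If the mean $A$ is positive, multiply the inequalities $x_i/A\le e^{x_i/A-1}$, each strict unless $x_i=A$, to get $\prod_ix_i\le A^N$. The case $A=0$ is trivial.

**Proof of Theorem 1.** The trajectories in $\mathcal T$ contain $NT$ steps in all. Since $\pi_*$ is uniform on $\mathcal T$, the pair $(s,a)$ occupies exactly $NTp_*(s,a)$ of them. Multiplying (1) over $\mathcal T$ therefore gives

$$\prod_{\tau\in\mathcal T}p_\pi(\tau)=\prod_{\tau\in\mathcal T}d(\tau)\cdot\prod_{s,a}\pi(a|s)^{NTp_*(s,a)},$$

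that is, $G(\pi)=De^{TL(\pi)}$. By AM–GM, and because $F$ is a probability,

$$G(\pi)\le F(\pi)\le1=G(\pi_*).\tag{2}$$

This proves (i).

In a class containing $\pi_*$, a policy maximizes $G$ exactly when both inequalities in (2) are equalities. This says that its $N$ probabilities on $\mathcal T$ are equal and sum to one, that is, it is a UNOP. A UNOP has $F=1$ and earns at least $c=R_{\max}-\epsilon$ in every episode, while no policy has return above $R_{\max}$. This proves (ii). ∎

## Appendix C. Proof of Corollary 1

Since $De^{TL(\pi_*)}=G(\pi_*)=1$, Theorem 1(i) reads $F(\pi)\ge G(\pi)=e^{-T\Delta}$. Rewards are positive, so $J\ge cF$.

The function $G$ is continuous and at most one, so its supremum is one on any class whose closure contains $\pi_*$. Along a maximizing sequence for $L$ we thus have $G\to1$, and (2) gives $F\to1$. ∎

## Appendix D. Proof of Proposition 1

The likelihood is positive at $\pi_0$, so it is positive at a maximizer $\hat\pi$. At each state $s$ occurring in $B$, the policy $\hat\pi$ gives total mass one to the actions recorded at $s$. Otherwise, moving the remaining mass to a recorded action would strictly increase the likelihood. Every recorded action has positive probability under $\pi_0$.

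We show by induction that every history possible under $\hat\pi$ is possible under $\pi_0$. This holds for the initial state. If it holds for a history ending in $s_t$, then $s_t$ occurs in $B$. Hence $\hat\pi$ does not abort there, and it chooses an action that $\pi_0$ can also choose. The transition probabilities are the same for both policies, which completes the induction.

Thus $\hat\pi$ always completes a trajectory that is possible under $\pi_0$. Since $F(\pi_0)=1$, that trajectory lies in $\mathcal T$. ∎
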